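# A SHORT PROOF OF THE LOW-SNR GUARANTEE FOR SEMIDEFINITE RELAXATION MIMO DETECTORS WITH QAM CONSTELLATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semidefinite relaxation (SDR) is a standard polynomial-time approach to multiple-input multiple-output (MIMO) detection. Consider $4^q$-ary quadrature amplitude modulation (QAM) over an i.i.d. complex Gaussian channel with Gaussian noise and at least as many receive as transmit antennas. So proved that, below an explicit signal-to-noise ratio (SNR), the SDR detector approximates the optimal log-likelihood value within an explicit factor with exponentially high probability. We prove this theorem, with the same SNR range, factor and exponent, using only a chi-square tail bound, a union bound over sign vectors and the triangle inequality. The proof needs no singular value estimate, no duality and no analysis of the rounding procedure. It shows that, under the same assumptions, the guarantee holds for all symbol vectors at once.

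**Index Terms**: MIMO Detection, QAM, Semidefinite Relaxation, Approximation Ratio, Chi-Square Tail Bound

## 1. INTRODUCTION

A receiver with several antennas must recover a vector of symbols from noisy linear measurements. Maximum-likelihood (ML) detection minimizes the probability of error, but it is NP-hard in the worst case [8]. The SDR detector instead solves a semidefinite program (SDP) and rounds the solution to a symbol vector; versions for QAM appear in [3, 4], and their equivalence is studied in [2]. One measure of its quality is the ratio between the objective value of its output and the ML optimum. For binary signals, Kisialiou and Luo [1] showed that this ratio is asymptotically bounded by a constant at low SNR. So [5, Theorem 1] obtained a non-asymptotic bound for $4^q$-QAM. That proof controls the randomized rounding by Markov's inequality and a Schur complement, estimates the norm of the channel matrix with $\epsilon$-nets, and then constructs and optimizes a dual solution of the SDP.

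In this paper we prove So's theorem without any of these steps. In its SNR range, with high probability, the noiseless image of every symbol vector is short compared with the received vector. The triangle inequality then makes all objective values comparable. The required length estimate involves only $2^n$ Gaussian vectors, where $n$ is the real input dimension, so a union bound supplies it.

The closest earlier work besides [5] is So's analysis of phase-shift keying (PSK) [6, 7]. **The observation that every detector achieves some constant ratio at low SNR is already made for PSK in [7]**, where SDR is then shown to satisfy a tighter bound. We rely on the abstract of [7] for this description and have not compared its proof with ours. Such a qualitative observation does not give the QAM theorem of [5], whose constants are explicit. Our contribution is an elementary detector-independent estimate that is strong enough to give those constants over the whole SNR range. The binary expansion of QAM symbols that we use comes from [3], a lower bound on the length of the received vector is also used in [5], and the tail bound is classical.

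## 2. PRELIMINARIES

### 2.1. The MIMO Detection Problem

We use the model of [5]. There are $\tilde n$ transmit and $\tilde m\ge\tilde n$ receive antennas, and we put $n=2\tilde n$ and $m=2\tilde m$. The channel $\tilde H\in\mathbb C^{\tilde m\times\tilde n}$ has independent standard circular complex Gaussian entries, and $\rho>0$ is the SNR. In real coordinates, the received vector is

$$
y=A\bar x+v,\qquad A=\sqrt{\frac{2\rho}{n}}\begin{bmatrix}\Re\tilde H&-\Im\tilde H\\ \Im\tilde H&\Re\tilde H\end{bmatrix}\in\mathbb R^{m\times n}, \tag{1}
$$

where $v\sim\mathcal N(0,\tfrac12I_m)$ is independent of $\tilde H$. (Our $A$ is the matrix $\sqrt{\rho/n}\,\bar H$ of [5].) For an integer $q\ge1$, the transmitted vector $\bar x$ belongs to

$$
\mathcal S_q=\{\pm1,\pm3,\dots,\pm(2^q-1)\}^n=\Big\{\sum_{k=1}^q2^{k-1}s_k:\ s_1,\dots,s_q\in\{-1,1\}^n\Big\}. \tag{2}
$$

We regard $\bar x$ as fixed. A random $\bar x$ independent of $(\tilde H,v)$ is covered by conditioning. With $\|\cdot\|$ denoting the Euclidean norm, the optimal ML value is

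$$
v_{ml}=\min_{x\in\mathcal S_q}\|y-Ax\|^2 .
$$

The only property of the channel that we need is

$$
Ax\sim\mathcal N\Big(0,\frac{\rho\|x\|^2}{n}I_m\Big)\qquad\text{for each fixed }x\in\mathbb R^n. \tag{3}
$$

To see this, let $\tilde x\in\mathbb C^{\tilde n}$ have the two halves of $x$ as its real and imaginary parts. Then $Ax$ lists the real and imaginary parts of $\sqrt{2\rho/n}\,\tilde H\tilde x$, and the entries of $\tilde H\tilde x$ are independent circular complex Gaussians of variance $\|x\|^2$.

### 2.2. Semidefinite Relaxation of the ML Detection Problem

Put $B=[\,A\ \ 2A\ \cdots\ 2^{q-1}A\ \ {-y}\,]$. The detector studied in [5] solves

$$
v_{sdp}=\min\{\operatorname{tr}(B^TBX):\ \operatorname{diag}(X)=\mathbf 1,\ X\succeq0\}. \tag{4}
$$

It then draws $m$ independent vectors in $\{-1,1\}^{qn}$, each with independent entries whose means are the first $qn$ entries of the last column of the solution. These are turned into symbol vectors through (2), and the best one, $\hat x$, is returned. Its value is $v_{sdr}=\|y-A\hat x\|^2$. Our proof uses only the fact that $\hat x\in\mathcal S_q$.

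## 3. ANALYSIS OF THE SEMIDEFINITE RELAXATION

We start from the Chernoff bound for the chi-square distribution.

**Fact 1.** *Let $g\sim\mathcal N(0,I_m)$. The quantity $\big(re^{(1-r^2)/2}\big)^m$ is an upper bound on $\Pr(\|g\|\ge r\sqrt m)$ if $r>1$, and on $\Pr(\|g\|\le r\sqrt m)$ if $0<r<1$.*

**Proof.** Let $\lambda=(1-r^{-2})/2$. In both cases the event is $\{\lambda\|g\|^2\ge\lambda r^2m\}$. Apply Markov's inequality, using $\mathbb E\,e^{\lambda\|g\|^2}=(1-2\lambda)^{-m/2}=r^m$. $\square$

The next proposition is the entire probabilistic part of the argument.

**Proposition 1.** *In the model of Section 2.1, for any $\rho>0$, with probability at least $1-2e^{-m/16}$ we have*

$$
\|Ax\|\le t\|y\|\quad\text{for all }x\in\mathcal S_q,\qquad\text{where } t=\frac83\,(2^q-1)\sqrt{\frac{\rho}{\rho+1/2}}. \tag{5}
$$

**Proof.** By (1), (3) and $\|\bar x\|^2\ge n$, the entries of $y$ are i.i.d. centered Gaussians of variance at least $\rho+1/2$. Fact 1 with $r=3/4$ gives

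$$
\Pr\Big(\|y\|\le\tfrac34\sqrt{(\rho+1/2)m}\Big)\le\big(\tfrac34e^{7/32}\big)^m\le e^{-m/16},
$$

since $\ln(4/3)>9/32$. By (3), $As\sim\mathcal N(0,\rho I_m)$ for each $s\in\{-1,1\}^n$. Fact 1 with $r=2$ and a union bound give

$$
\Pr\Big(\max_{s\in\{-1,1\}^n}\|As\|\ge2\sqrt{\rho m}\Big)\le2^n\big(2e^{-3/2}\big)^m\le e^{-m/16},
$$

since $n\le m$ and $\ln4<23/16$. If neither event occurs, then by (2) every $x\in\mathcal S_q$ satisfies $\|Ax\|\le(2^q-1)\cdot2\sqrt{\rho m}\le t\|y\|$. $\square$

We can now prove the main theorem. The constants $\rho_0,\mu_1,\mu_2$ are exactly those of [5].

**Theorem 1.** *In the model of Section 2.1, let $q\ge1$ and $0<\rho<\rho_0=\dfrac{3}{2(64q(4^q-1)-3)}$. Put*

$$
\mu_1=\frac{8\rho q(4^q-1)}3,\qquad \mu_2=\frac12\Big(\rho+\frac12\Big)-\sqrt{\frac{8\rho q(2\rho+1)(4^q-1)}3}.
$$

*With probability at least $1-2e^{-m/16}$, every $x\in\mathcal S_q$ satisfies $\|y-Ax\|^2\le2(1+\mu_1/\mu_2)\,v_{ml}$. In particular, as stated in [5, Theorem 1],*

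$$
\Pr\Big[v_{sdr}\le2\Big(1+\frac{\mu_1}{\mu_2}\Big)v_{ml}\Big]\ge1-3e^{-m/16}.
$$

**Proof.** Define

$$
\theta=8\sqrt{\frac{q(4^q-1)}{3}\cdot\frac{\rho}{\rho+1/2}},\qquad a=\frac12\Big(\rho+\frac12\Big).
$$

Then $\rho<\rho_0$ is equivalent to $\theta<1$, and $\mu_1=a\theta^2/4$, $\mu_2=a(1-\theta)$. By the Cauchy–Schwarz inequality, $(2^q-1)^2=\big(\sum_{k=1}^q2^{k-1}\big)^2\le q(4^q-1)/3$, so $t\le\theta/3$.

On the event (5), the triangle inequality places $\|y-Ax\|$ between $(1-\theta/3)\|y\|$ and $(1+\theta/3)\|y\|$ for every $x\in\mathcal S_q$, including the ML solution. Hence

$$
\|y-Ax\|^2\le\Big(\frac{3+\theta}{3-\theta}\Big)^2v_{ml}\qquad\text{for all }x\in\mathcal S_q. \tag{6}
$$

Finally, $(3-\theta)^2-24\theta(1-\theta)=(3-5\theta)^2\ge0$, and therefore

$$
\Big(\frac{3+\theta}{3-\theta}\Big)^2=1+\frac{12\theta}{(3-\theta)^2}\le1+\frac1{2(1-\theta)}\le2+\frac{\theta^2}{2(1-\theta)}=2\Big(1+\frac{\mu_1}{\mu_2}\Big).
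$$

The two sides of the last inequality differ by $(1-\theta)/2$. The statement about $v_{sdr}$ follows because $\hat x\in\mathcal S_q$. $\square$

We close with three remarks, none of which is needed for the proof.

First, the factor in (6) is below $4$ throughout $(0,\rho_0)$ and tends to $1$ as $\rho\to0$. The factor $2(1+\mu_1/\mu_2)$ always exceeds $2$ and diverges as $\rho\to\rho_0$. Since (6) holds for all symbol vectors, it also covers the other SDR detectors for QAM, such as that of [4], with no appeal to the equivalence theorem of [2].

Second, the proof in [5] in fact compares $v_{sdr}$ with the smaller quantity $v_{sdp}$, and our argument recovers this too. Let $X$ be feasible for (4), with last column $w=(z_1,\dots,z_q,1)$, where $z_k\in[-1,1]^n$. Then $X\succeq ww^T$, so

$$
\operatorname{tr}(B^TBX)\ge\|Bw\|^2=\Big\|y-A\sum_{k=1}^q2^{k-1}z_k\Big\|^2 .
$$

The vector $\sum_k2^{k-1}z_k$ lies in the convex hull of $\mathcal S_q$, to which (5) extends by convexity. Thus $v_{sdp}\ge(1-\theta/3)^2\|y\|^2$ on the event (5), and both (6) and Theorem 1 hold with $v_{sdp}$ in place of $v_{ml}$.

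Third, the triangle inequality would not give the theorem from the estimates stated in [5], namely $\|A\|_2^2\le8\rho m/n$ and $\|y\|^2\ge am$. For $q=1$ and $\theta=1/2$ they yield the factor $25/9$, whereas the theorem requires $9/4$. The sharper constants in Proposition 1 are what close this gap.

## 4. CONCLUSION

For i.i.d. Gaussian channels with $\tilde m\ge\tilde n$ and SNR below $\rho_0$, the approximation guarantee of [5] for QAM follows from two chi-square estimates and the triangle inequality. It holds for every detector that outputs a symbol vector, so separating SDR from other detectors in this range requires a sharper bound or a different measure of performance.
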